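\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Cost Sharing for Public Projects with Log-Concave Priors\\ via Pairwise Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic, budget-balanced, strategy-proof and individually
rational mechanisms for a binary public project, with valuations drawn
independently from a common log-concave density on $[0,1]$. For an excludable
project, Wang, Guo, Sakurai, Babar and Guo proved that serial cost sharing
maximizes the expected number of consumers among demand monotone and access
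independent mechanisms, for $2$ agents, and for $3$ agents if the density is
nonincreasing. They obtained the same conclusion for expected social welfare
under a further condition called welfare-concavity. Their proof rests on
Ohseto's characterization of such mechanisms and on a preservation theorem for
log-concavity. We give a one-page proof from the definitions. It needs neither
welfare-concavity nor access independence, and it also yields their optimality
theorem for nonexcludable projects.

Adding an interchange argument removes the restrictions on the number of agents
and on the monotonicity of the density. For every log-concave density and any
number of agents, serial cost sharing is optimal for both objectives among the
demand monotone mechanisms of the above kind.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a group crowdfunds a facility that all its members could use, it must
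decide whether to build and how to divide the cost, without knowing what the
facility is worth to each member. This is the binary public project problem. A
\textbf{nonexcludable} project serves everybody or nobody, while an
\textbf{excludable} project can be reserved for a subset of the agents. Given a
prior, we can judge a mechanism by its \textbf{expected number of consumers} or
by its \textbf{expected social welfare}. The natural candidates charge all
consumers equally. They are Moulin's \emph{conservative equal costs} and
\emph{serial cost sharing} mechanisms~\cite{Moulin}.

Wang \emph{et al.}~\cite{Wang} asked when these are the best strategy-proof and
individually rational mechanisms, for \emph{i.i.d.} valuations with a
log-concave density $f$ (see also the thesis~\cite{Thesis}). Their main
theoretical result, Theorem~5 of the arXiv version, concerns excludable projects
and mechanisms satisfying \emph{demand monotonicity} and \emph{access
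independence}. It says that serial cost sharing maximizes the expected number
of consumers for $2$ agents, and for $3$ agents if $f$ is nonincreasing. It also
maximizes expected welfare in these cases if $f$ is \emph{welfare-concave},
meaning that $c\mapsto\E[v_i-c\mid v_i\ge c]$ is concave. Their Theorem~3 is the
counterpart for nonexcludable projects and any number of agents.

The calculation in~\cite{Wang} is brief, but it comes at the end of a longer
chain. The authors adapt Ohseto's characterization~\cite{Ohseto} to their
model, pass to a limit to allow zero valuations, and quote the log-concavity of
the tail probability from Bagnoli and Bergstrom~\cite{Bagnoli}. They then
maximize the probability of acceptance and the conditional welfare separately,
which is where welfare-concavity enters. We know of no other proof of their
Theorem~5. Our proof, given in full in Section~\ref{sec:short}, quotes no
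results and rests on two observations.

\vspace{.1in}\noindent\emph{Bounding mechanisms without characterizing them:}
For an upper bound, we only need to know that consumers can afford certain fixed
cost shares. We read these shares off the profiles in which every valuation is
$0$ or $1$. One incentive constraint then does the job of the characterization,
with no limit and no use of access independence.

\vspace{.1in}\noindent\emph{Exchanging two agents' surpluses:}
Moving some cost from an agent with a high share to one with a low share loses
some profiles and gains others. A swap pairs each lost profile with a gained
one that has the same total valuation and at least the same density. This
handles both objectives at once, without welfare-concavity.

\vspace{.1in}
Our last step for $3$ agents, which splits by coalition size and uses the
concavity of the distribution function, is taken from~\cite{Wang}.
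Section~\ref{sec:all} is not needed for their theorem. It replaces that step by
an argument that works for any number of agents and any log-concave $f$, still
among demand monotone mechanisms. Beyond $3$ agents, \cite{Wang} states
optimality only for $4$ agents with the uniform prior, and otherwise gives
numerical upper bounds. To our knowledge, the general result is new.

Our tools have well-known ancestors. Cost shares indexed by coalitions are
central to the characterizations of Ohseto~\cite{Ohseto} and of Moulin and
Shenker~\cite{MoulinShenker}, and reading them off extreme profiles is a
familiar device in that literature. Kuzmics and Steg~\cite{Kuzmics} studied when
nonexcludable mechanisms must use fixed shares. Our Lemma~\ref{lem:exchange} is
an instance of the bivariate characterization of the likelihood ratio order by
Shanthikumar and Yao~\cite{SY}. Our Lemma~\ref{lem:equal} is a special case of a
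majorization theorem of Marshall and Olkin~\cite{MO}, to whom its reflection
idea should be credited. We prove both directly. Section~\ref{sec:all} applies
the interchange method of stochastic scheduling (see,
\emph{e.g.},~\cite{SY,RS}) to clock auctions~\cite{MS}. In the related problem
of procurement under an ex post budget, Jarman and Meisner~\cite{JM} identified
settings where clock auctions are optimal, with clocks that move together in
the symmetric case.

\section{Model Description}

The agents are $N=\{1,\ldots,n\}$ with $n\ge2$, and the project costs $1$. The
valuations $v_i\in[0,1]$ are independent, with common distribution function $F$
and density $f$. We set $f=0$ outside $[0,1]$, and call $f$ \emph{log-concave}
if $\log f$ is concave, where $\log0=-\infty$.

A mechanism is deterministic and measurable. At a reported profile $v$, it picks
a set $S(v)$ of consumers and payments $p_i(v)\ge0$. Nonconsumers pay nothing,
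and the payments total $1$ whenever $S(v)\ne\emptyset$.
\begin{itemize}
\item In the nonexcludable model, $S(v)$ is either $\emptyset$ or $N$.
\item In the excludable model, $S(v)$ may be any subset of $N$.
\end{itemize}
A consumer has utility $v_i-p_i$ and a nonconsumer has utility $0$. The
mechanism is \emph{strategy-proof} if no agent ever gains by misreporting, and
\emph{individually rational} if $p_i(v)\le v_i$ for all $i$ and $v$.

\begin{definition}[Demand monotonicity]
A mechanism is demand monotone if $S(v)\subseteq S(v')$ whenever $v_i'\ge v_i$
for all $i\in S(v)$.
\end{definition}

This is the first of the two clauses that form demand monotonicity
in~\cite{Wang}.\footnote{If that clause is read as applying only when no
valuation decreases, our condition still follows from the two clauses together.
First lower each nonconsumer's valuation to $\min(v_j,v_j')$. By the second
clause the consumers do not change. Then apply the first clause.} Our class
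therefore contains theirs. It also contains all the largest unanimous
mechanisms over which they optimize, since these serve every coalition whose
members can afford that coalition's fixed shares.

An \emph{objective} is a function $g(k,s)$ of the number $k$ of consumers and
their total valuation $s\ge0$ that is nondecreasing in both arguments, with
$g(0,0)=0$. Serving a coalition $T$ yields
\[
G_T(v)=g\Big(|T|,\sum_{i\in T}v_i\Big),
\]
so $0\le G_S\le G_T$ for $S\subseteq T$. We maximize $\E[G_{S(v)}(v)]$. The
number of consumers is $g(k,s)=k$. For individually rational mechanisms, social
welfare is $g(k,s)=\max(s-1,0)$. All results below hold for every objective, and
in particular for these two.

\begin{example}[Equal shares~\cite{Moulin}]
Call a nonempty coalition $T$ self-funding if $v_i\ge1/|T|$ for all $i\in T$.
The conservative equal costs mechanism serves $N$ if $N$ is self-funding, and
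nobody otherwise. The serial cost sharing mechanism serves the union of all
self-funding coalitions, which is self-funding unless it is empty. Both divide
the cost equally among the consumers.
\end{example}

Both mechanisms are plainly demand monotone and individually rational, and the
first is plainly strategy-proof. So is the second: agent $i$ is in effect
offered the price $1/k$, where $k$ is the largest number such that at least
$k-1$ other agents report $1/k$ or more.

\section{Cost Shares and Bounds}\label{sec:short}

A \emph{share vector} for a nonempty coalition $T$ is a vector $c=(c_i)_{i\in T}$
of nonnegative numbers with sum $1$. We write $v\ge c$ if $v_i\ge c_i$ for all
$i\in T$.

\subsection{Cost Shares from Extreme Profiles}

\begin{lemma}\label{lem:shares}
Every strategy-proof, individually rational and demand monotone mechanism has
share vectors $c^T$, one for each nonempty $T\subseteq N$, such that
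\[
i\in S(v)\subseteq T\quad\Longrightarrow\quad v_i\ge c_i^T .
\]
\end{lemma}

\begin{proof}
Let $u$ be the profile equal to $1$ on $T$ and $0$ elsewhere. If
$S(u)\ne\emptyset$, put $c_i^T=p_i(u)$. This is a share vector because agents
with valuation $0$ pay nothing. Otherwise choose any share vector.

Suppose that $i\in S(v)\subseteq T$. By demand monotonicity, $i$ is a consumer
both at $u$ and at $(v_i,u_{-i})$. Strategy-proofness and individual rationality
give $c_i^T=p_i(u)\le p_i(v_i,u_{-i})\le v_i$.
\end{proof}

\subsection{Pairwise Exchanges}

\begin{lemma}\label{lem:exchange}
Let $f$ be log-concave, let $\alpha\ge\beta\ge0$, and put
$\rho(x,y)=f(\alpha+x)f(\beta+y)$. If a bounded measurable function $a$ on
$[0,1]^2$ satisfies $a(x,y)\ge a(y,x)$ whenever $x\ge y$, then
\[
\iint a(x,y)\rho(x,y)\,dx\,dy\le\iint a(y,x)\rho(x,y)\,dx\,dy .
\]
\end{lemma}

\begin{proof}
For $x\ge y$, the numbers $\alpha+y$ and $\beta+x$ lie between $\beta+y$ and
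$\alpha+x$, and the two pairs have the same sum. Hence $\rho(y,x)\ge\rho(x,y)$,
and the right side minus the left side is
\[
\iint_{x>y}\big(a(x,y)-a(y,x)\big)\big(\rho(y,x)-\rho(x,y)\big)\,dx\,dy\ge0.\qedhere
\]
\end{proof}

For a share vector $c$ of a coalition $T$ of size $k$, let
$V(c)=\E[G_T(v)\one\{v\ge c\}]$. Write $V_k=V(\frac1k,\ldots,\frac1k)$.

\begin{lemma}\label{lem:equal}
If $f$ is log-concave, then $V(c)\le V_k$.
\end{lemma}

\begin{proof}
If the shares are unequal, choose $c_i>\frac1k>c_j$, and obtain $c'$ by moving
$\delta=c_i-\frac1k$ from $i$'s share to $j$'s. Fix valuations at which the other
members of $T$ can afford their shares, and write $v_i=\frac1k+x$ and
$v_j=c_j+y$. Only $x,y\in[0,1]$ contribute to $V(c)$ or $V(c')$. There, $v\ge c$
means $x\ge\delta$, while $v\ge c'$ means $y\ge\delta$, and $G_T$ depends only on
$x+y$. Lemma~\ref{lem:exchange} with $a=G_T\one\{x\ge\delta\}$, integrated over
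the other valuations, gives $V(c)\le V(c')$. As $c'$ has more entries equal to
$\frac1k$ than $c$ has, repeating this step leads to equal shares.
\end{proof}

\subsection{Nonexcludable Public Project}

\begin{theorem}\label{thm:nonexcludable}
If $f$ is log-concave, then the conservative equal costs mechanism is optimal
among strategy-proof and individually rational nonexcludable mechanisms.
\end{theorem}

\begin{proof}
Any such mechanism is demand monotone. Indeed, if the project is built and one
agent's valuation strictly rises, her old report would give her positive
utility, so the project must still be built. By Lemma~\ref{lem:shares}, the
mechanism builds only when $v\ge c^N$. Its expected objective is thus at most
$V(c^N)\le V_n$, and conservative equal costs attains $V_n$.
\end{proof}

\subsection{Excludable Public Project}

\begin{theorem}\label{thm:excludable}
Let $f$ be log-concave. Suppose that $n=2$, or that $n=3$ and $f$ is
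nonincreasing on $[0,1]$. Then the serial cost sharing mechanism is optimal
among strategy-proof, individually rational and demand monotone mechanisms.
\end{theorem}

Theorems~\ref{thm:nonexcludable} and~\ref{thm:excludable} contain Theorems~3
and~5 of~\cite{Wang}, respectively.

\begin{proof}
A lone consumer must have valuation $1$, so we may ignore this event. For $n=2$,
Lemmas~\ref{lem:shares} and~\ref{lem:equal} then bound the expected objective by
$V(c^N)\le V_2$, which serial cost sharing attains.

For $n=3$, write $N-i$ for $N\setminus\{i\}$. We have
\[
G_{S(v)}\le G_N\one\{v\ge c^N\}
 +\sum_{i}\one\{v_i<c_i^N\}\,G_{N-i}\one\{v\ge c^{N-i}\}.
\]
If $v\ge c^N$, the first term suffices. If instead $v_i<c_i^N$ for some $i$,
then $i\notin S(v)$ by Lemma~\ref{lem:shares}. So either $S(v)$ is empty, or
$S(v)=N-i$ and the same lemma gives $v\ge c^{N-i}$. Taking expectations, and
using independence, Lemma~\ref{lem:equal} and the concavity of $F$ on $[0,1]$,
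\[
\E[G_{S(v)}]\le V_3+V_2\sum_iF(c_i^N)\le V_3+3F(\tfrac13)V_2 .
\]
Serial cost sharing attains this bound. It serves $N$ when all valuations are at
least $\frac13$, and it serves $N-i$ when $v_i<\frac13$ and the other two are at
least $\frac12$.
\end{proof}

\section{Any Number of Agents via Clock Auctions}\label{sec:all}

Lemmas~\ref{lem:shares} and~\ref{lem:exchange} also lead to a stronger result.

\begin{theorem}\label{thm:all}
If $f$ is log-concave, then for every $n$ the serial cost sharing mechanism is
optimal among strategy-proof, individually rational and demand monotone
mechanisms.
\end{theorem}

Like the numerical bound in~\cite{Wang}, the proof views a mechanism as a
sequence of offers to single agents. We make all price increments equal, which
lets us identify the best order of offers.

\subsection{Auction Structure}

\begin{definition}[Clock auction]
Let $\delta=1/m$, where $m$ is a multiple of $n!$. Initially all agents are
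active, at price $0$. In each step, a \emph{rule} uses the history so far to
choose an active agent and raises her price by $\delta$. She leaves for good if
the new price exceeds her valuation. The auction ends when the active agents'
prices total $1$ or nobody is active. Its payoff is $G_T(v)$, where $T$ is the
final active set.
\end{definition}

The total price rises only in steps of $\delta$, so it cannot skip $1$, and the
auction ends within $n(m+1)$ steps. This remains true for valuations above $1$,
which may arise when we swap surpluses.

A \emph{state} consists of the active set $T$ and its prices $l=(l_i)_{i\in T}$.
The \emph{value} of a rule started there is $\E[\text{payoff}\cdot\one\{v\ge l\}]$.
If the rule begins with agent $i$, its value is that of its continuation after
$i$ stays, plus $F(l_i+\delta)-F(l_i)$ times that of its continuation after $i$
leaves. So an optimal rule remains optimal when its continuations are replaced
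by any optimal ones. Optimal rules exist because there are finitely many rules.

\subsection{Raising the Lowest Price}

\begin{lemma}\label{lem:lowest}
If $f$ is log-concave, then any rule that always raises a lowest price is optimal.
\end{lemma}

\begin{proof}
We use induction on the maximum number of remaining steps. Consider a
nonterminal state in which $j$ has a lowest price. It suffices to find an
optimal rule that begins with $j$. Suppose that an optimal rule $A$ begins with
$i\ne j$. After that step $j$ still has a lowest price. By induction, we may
assume that $A$ raises $j$'s price next, unless the auction is over.

If the total price is below $1-\delta$, then no first step can end the auction.
We may therefore perform the first two steps of $A$ in the opposite order
without changing the outcome.

Now let the total price be $1-\delta$. Let $B$ be the rule that follows $A$, with
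the names $i$ and $j$ interchanged, until its own auction ends. Fix the other
active agents' valuations. Write $a(x,y)$ and $b(x,y)$ for the payoffs of $A$ and
$B$ when $v_i=l_i+x$ and $v_j=l_j+y$. We make two observations.
\begin{itemize}
\item \emph{We have $b(y,x)\ge a(x,y)$.} Run $A$ on $(x,y)$ and $B$ on $(y,x)$.
They receive the same sequence of answers. If the first agent stays, both end at
once and serve the same agents, with the same total valuation. Otherwise $B$
continues with $i$ where $A$ has $j$, and both her price and her valuation are
higher by $l_i-l_j\ge0$. Thus $B$ ends no later than $A$, which also shows that
$B$ is well defined. It ends with at least as many agents and at least as much
total valuation.

\item \emph{If $x\ge y$, then $a(x,y)\ge a(y,x)$.} If $x\ge\delta$, then $A$
serves all active agents at $(x,y)$. No outcome at $(y,x)$ is better, because
the two profiles have the same total valuation. If $x<\delta$, then at both
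profiles $i$ and $j$ leave in the first two steps, so the payoffs are equal.
\end{itemize}
Lemma~\ref{lem:exchange}, with $\alpha=l_i$ and $\beta=l_j$, now gives
\[
\iint a(x,y)\rho(x,y)\le\iint a(y,x)\rho(x,y)\le\iint b(x,y)\rho(x,y).
\]
Integrating over the other valuations shows that $B$ is optimal, and $B$ begins
with $j$.
\end{proof}

\subsection{From Auctions to Mechanisms}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
First, always raising a lowest price selects the consumers of serial cost
sharing. With $k$ agents active and a total price below $1$, a lowest price is
below $\frac1k$. Both numbers are multiples of $\delta$, so the raised price is
at most $\frac1k$. Hence no member of a self-funding coalition can be the first
of that coalition to leave. Conversely, if the auction ends with $k>0$ agents,
their prices are at most $\frac1k$ and total $1$, so they all equal $\frac1k$ and
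the final set is self-funding. By Lemma~\ref{lem:lowest}, no rule has an expected
payoff above the expected objective $W$ of serial cost sharing.

Now take any mechanism in the class, with the share vectors of
Lemma~\ref{lem:shares}. Consider a rule that, in state $(T,l)$, raises the price
of an agent with $l_i<c_i^T$. There is such an agent because the prices total
less than $1$. Let $D_\delta$ be the event that $c_i^T\le v_i<c_i^T+\delta$ for
some coalition $T$ and some $i\in T$. An agent $i$ who leaves the active set $T$
has $v_i<l_i+\delta<c_i^T+\delta$, so outside $D_\delta$ she has $v_i<c_i^T$.
By Lemma~\ref{lem:shares} and induction on the steps, outside $D_\delta$ the
active set always contains $S(v)$. Therefore
\[
\E[G_{S(v)}]\le W+g(n,n)\Pr(D_\delta).
\]
There are finitely many shares $c_i^T$ and $F$ is continuous, so
$\Pr(D_\delta)\to0$ as $\delta\to0$.
\end{proof}

Theorem~\ref{thm:all} includes the result for $4$ agents and the uniform prior
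in~\cite[Theorem~6]{Wang}. Taking $g$ to be a threshold indicator shows more
generally that, for log-concave $f$, both the number of consumers and the welfare
under serial cost sharing stochastically dominate those under any mechanism in
the class. Some condition on the prior is necessary, by~\cite[Example~3]{Wang}.
We make no claim about randomized mechanisms, or about excludable mechanisms that
are not demand monotone.

\end{document}
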